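# Measuring the Distance to the Graph: A Short Convergence Proof for Root-Finding Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xuan and Carbone solve root-finding bilevel problems by projected two-time-scale stochastic approximation, with step sizes of order $t^{-a}$ and $t^{-1}$. Their main theorem asserts a mean-square error of $O(T^{-a})$ for every $a\in(1/2,1)$. The difficulty is that the lower-level solution map is only Lipschitz, so upper-level noise does not cancel in the usual tracking error. We replace that error by the distance to the graph of the solution map. The proof then consists of one algebraic identity, two one-step inequalities and an induction. It uses no auxiliary process and allows arbitrary closed convex constraints. The printed theorem omits a lower bound on the slow step constant; we supply the exact threshold and show that the theorem is false without it. The same argument treats Polyak–Łojasiewicz lower levels and biased Markovian samples.

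## 1 Introduction

Root-finding bilevel optimization (RF-BO) asks for a parameter at which a residual vanishes once an inner problem has been solved:
$$
h(\alpha^*,\theta^*(\alpha^*))=0,\qquad \theta^*(\alpha)=\arg\min_{\theta\in\Theta}R(\alpha,\theta).
$$
Li, Xuan and Carbone [1] apply two-time-scale stochastic approximation (TTSA) to this problem. The variable $\theta$ takes gradient steps of size $\eta_t\asymp t^{-a}$, while $\alpha$ takes residual steps of size $\gamma_t\asymp t^{-1}$. Their main result, Theorem 5.5, gives the mean-square rate $O(T^{-a})$ when $R$ is strongly convex in $\theta$.

**The Moving Target.** The standard analysis follows $\|\theta_t-\theta^*(\alpha_t)\|^2$. Since $\theta^*$ may have kinks, a mean-zero step of $\alpha_t$ can increase this quantity to first order. The resulting bound is $O(\eta_t+\gamma_t^2/\eta_t^2)$, which suffices only for $a\le2/3$. The proof in [1] leaves out the offending term (Section 3.3). Chandak [2] overcomes it for unprojected iterations by subtracting an averaged noise process from $\alpha_t$.

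**The Approach: Distance to the Graph.** We measure the squared distance from $(\alpha_t,\theta_t)$ to the whole graph of $\theta^*$. This is an infimum of squared distances to *fixed feasible points*. For each such point, projection can only help and the noise cancels to first order. We therefore expand one square and take the infimum afterwards. The motion of the target $\theta^*(\alpha_t)$ is never estimated.

This note makes three contributions. **First**, it gives a short, self-contained proof of the $O(T^{-a})$ rate for all $a\in(1/2,1)$, with both projections and any Lipschitz constant. **Second**, it shows that the one condition added to the statement in [1], namely $2\rho c_\gamma>a$, is necessary. **Third**, it carries the proof over to the Polyak–Łojasiewicz (PL) condition and to Markovian sampling.

**Table 1.** Analyses of TTSA with a merely Lipschitz solution map.

| Analysis | Mean-square rate | Projections | Main device |
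|---|---|---|---|
| Doan [3] | $T^{-2/3}$, at $a=2/3$ | No | Tracking error |
| Chandak [2] | $T^{-a}$ | No | Averaged noise, shifted iterates, time-weighted Lyapunov function |
| Li et al. [1] | $T^{-a}$ stated | Yes | Tracking error; see Section 3.3 |
| This note | $T^{-a}$ | Yes | Distance to a fixed set |

## 2 Related Work

Doan [3] and Hong et al. [4] obtain $O(T^{-2/3})$ for nonlinear TTSA from the tracking error. The term $\gamma^2/\eta^2$ also appears in the Markovian bounds of [5, 6]. Shen and Chen [7] reach $O(1/T)$ by assuming that $\theta^*$ is smooth. Huang et al. [8] reach $\tilde O(1/T)$ without smoothness, using constant steps tuned to the horizon. For polyhedral constraints and Markov noise, Singh, Borkar and Moulines [9] derive high-probability and almost-sure rates through the Skorokhod map.

The closest work is Chandak [2, Theorem 2], to whom the unprojected $O(T^{-a})$ rate is due. His is the simplest complete proof of that rate known to us. It bounds an averaged noise sequence, rewrites the iteration in shifted variables, and solves a recursion for a time-weighted Lyapunov function. It then substitutes back to recover the fast error, and closes with an induction for boundedness. Our proof needs only an induction on two sequences, although it does not record explicit constants as his does. Sarkar and Aggarwal [10] show that the exponent $a$ cannot be improved. Our counterexample is a bounded-noise variant of theirs.

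The ingredients have precedents. Bounding the next distance to a set by the distance to the current nearest point is the argument of Blackwell's approachability theorem [11]. Davis and Drusvyatskiy [12] use Moreau envelopes in the same way. Envelopes also smooth the upper-level objective in [4] and non-Euclidean norms in [5, 13]. We have not found the device applied to the graph of the lower-level solution map. The closing induction is in the style of Chung [14], and the correction for Markov noise is the classical Poisson-equation method [15].

## 3 RF-BO: Formulation and Dynamics

### 3.1 Problem Formulation

Let $\mathcal A\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ be nonempty, closed and convex. They need not be bounded. For $z=(\alpha,\theta)\in\mathcal A\times\Theta$, write
$$
g(z)=\nabla_\theta R(\alpha,\theta),\qquad \delta=\theta-\theta^*(\alpha),\qquad e=\alpha-\alpha^*.
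$$
A subscript $t$ denotes evaluation at the iterate $z_t=(\alpha_t,\theta_t)$.

### 3.2 Update Rules

From a fixed $z_0\in\mathcal A\times\Theta$, the iteration of [1, Theorem 5.5] is
$$
\theta_{t+1}=\Pi_\Theta[\theta_t-\eta_tG_{\theta,t}],\qquad
\alpha_{t+1}=\Pi_{\mathcal A}[\alpha_t-\gamma_tG_{\alpha,t}].
$$
Here $\Pi$ is Euclidean projection, and $G_t=(G_{\alpha,t},G_{\theta,t})$ estimates $F(z_t)=(h(z_t),g(z_t))$. Throughout,
$$
n=t+t_0,\qquad \eta_t=c_\eta n^{-a},\qquad \gamma_t=c_\gamma/n,
$$
where $a\in(1/2,1)$ and $c_\eta,c_\gamma,t_0>0$.

### 3.3 Analysis: The Effect of a Kink

Take $R=\frac12(\theta-|\alpha|)^2$ and $h=\alpha$. Consider the state $\alpha_t=0$, $\theta_t=-s$, where $s=\gamma_t/(2\eta_t)$. Let the gradient be exact, and let $G_{\alpha,t}$ be a fair sign. For either sign,
$$
|\delta_{t+1}|=(1-\eta_t)s+\gamma_t=s+\gamma_t/2 .
$$
Thus $\delta_t^2$ increases by at least $\gamma_t^2/(2\eta_t)$, which is not $O(\eta_t^2)$ when $a>2/3$. The one-step contraction asserted in Step 2 of [1, Appendix C.2] therefore fails under the stated assumptions.

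In contrast, the squared distance to the fixed graph point $(0,0)$ changes from $s^2$ to $(1-\eta_t)^2s^2+\gamma_t^2$. It contracts up to a second-order term.

## 4 Theoretical Analysis

We state a geometric proposition and then the rates that follow from it. All proofs are in Appendix A. Sections A.1 and A.2 contain the entire proof of the main theorem.

### 4.1 Assumptions

**Assumption 4.1 (Smoothness and Geometry).** For some $L>0$, both $f=g$ and $f=h$ satisfy
$$
\|f(\alpha,\theta)-f(\alpha',\theta')\|\le L(\|\alpha-\alpha'\|+\|\theta-\theta'\|).
$$
For some $\mu>0$, one of the following holds.

- **(SC)** Every $R(\alpha,\cdot)$ is $\mu$-strongly convex on $\Theta$.
- **(PL)** $\Theta=\mathbb R^p$, every $R(\alpha,\cdot)$ has a unique minimizer, and $\|g\|^2\ge2\mu\Delta$, where $\Delta(\alpha,\theta)=R(\alpha,\theta)-R(\alpha,\theta^*(\alpha))$.

**Assumption 4.2 (Stochastic Noise).** The iterates are adapted to a filtration $(\mathcal F_t)$. With $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$,
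$$
\mathbb E_tG_t=F(z_t),\qquad \mathbb E_t\|G_t\|^2\le M^2(1+\|z_t\|^2).
$$

**Assumption 4.3 (Stability).** There are $\alpha^*\in\mathcal A$ and $\rho>0$ such that $h(\alpha^*,\theta^*(\alpha^*))=0$ and
$$
\langle\alpha-\alpha^*,h(\alpha,\theta^*(\alpha))\rangle\ge\rho\|\alpha-\alpha^*\|^2\qquad(\alpha\in\mathcal A).
$$

Assumption 4.2 covers both noise hypotheses of [1], bounded second moments and bounded variances, and requires no independence. Assumption 4.3 is the stability hypothesis as made precise in [1, Appendix B].

### 4.2 Distance to the Graph

Under (SC), put $\kappa=L/\mu$ and $K=11\kappa^2$, and define
$$
Q_\beta(z)=\|\theta-\theta^*(\beta)\|^2+K\|\alpha-\beta\|^2,\qquad V(z)=\inf_{\beta\in\mathcal A}Q_\beta(z).
$$
Thus $V$ is the squared distance to the graph of $\theta^*$ in a weighted Euclidean norm.

**Proposition 4.4 (Geometry of the Graph).** *Under Assumption 4.1 (SC), the map $\theta^*$ is $\kappa$-Lipschitz. For all $z\in\mathcal A\times\Theta$ and $\beta\in\mathcal A$,*
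$$
V(z)\le\|\delta\|^2\le2V(z),\tag{1}
$$
$$
2\langle\theta-\theta^*(\beta),g(z)\rangle\ge\mu\big(2V(z)-Q_\beta(z)\big).\tag{2}
$$

*Implication:* At a nearest graph point, the right side of (2) equals $\mu V(z)$. The gradient step, which aims at $\theta^*(\alpha)$, therefore also makes progress towards that point.

### 4.3 Convergence Analysis

**Theorem 4.5 (Convergence under Strong Convexity).** *Let Assumptions 4.1 (SC), 4.2 and 4.3 hold. For every $r\in(0,a]$ with $r<2\rho c_\gamma$,*
$$
\mathbb E\|\theta_T-\theta^*(\alpha_T)\|^2+\mathbb E\|\alpha_T-\alpha^*\|^2=O(T^{-r}).\tag{3}
$$
*In particular, the rate is $O(T^{-a})$ whenever $2\rho c_\gamma>a$.*

The statement in [1] assumes $c_\eta\mu>1$, which we do not need. It places no condition on $c_\gamma$, although its appeal to Chung's lemma requires $\rho c_\gamma>a$. Our weaker condition cannot be relaxed.

**Proposition 4.6 (The Threshold Is Exact).** *Let $\rho,c_\eta,c_\gamma>0$ satisfy $2\rho c_\gamma\le a$, and let $t_0$ be sufficiently large. There is an instance of Assumptions 4.1 (SC), 4.2 and 4.3, with $\mu=1$, compact domains and bounded noise, in which*
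$$
\mathbb E\|\alpha_T-\alpha^*\|^2\ge c\,T^{-a}\log^2T
$$
*for some $c>0$ and all $T\ge2$.*

Replacing the squared distance in $\theta$ by the objective gap gives the nonconvex version.

**Theorem 4.7 (Convergence under the PL Condition).** *Theorem 4.5 also holds with (PL) in place of (SC). In that case, if $2\rho c_\gamma>1-a$, then*
$$
\frac{\sum_{t=1}^T\eta_t\,\mathbb E\|g(z_t)\|^2}{\sum_{t=1}^T\eta_t}+\mathbb E\|\alpha_T-\alpha^*\|^2=O(T^{-(1-a)}).
$$

The last display is the conclusion of [1, Theorem 5.6], and (3) adds a faster last-iterate rate. We take $\Theta=\mathbb R^p$ here, as the descent inequality in their proof implicitly does.

The noise hypothesis of [1] mentions Markovian sampling but requires conditional unbiasedness, so Theorem 4.5 covers it as stated. Samples from a Markov chain are usually biased, and the next result allows for this.

**Theorem 4.8 (Convergence under Markovian Noise).** *Let $\mathcal A$ and $\Theta$ be compact. Theorem 4.5 remains true if the two conditions in Assumption 4.2 are replaced by*
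$$
\mathbb E_t\|G_t\|^2\le M^2,\qquad
\big\|\mathbb E_t[G_t+w_{t+1}-w_t]-F(z_t)\big\|\le M\eta_t,\tag{4}
$$
*for some adapted sequence with $\|w_t\|\le M$.*

*Remark:* Condition (4) follows from the usual Poisson-equation hypothesis. Let $G_t=H(z_t,\xi_t)$ be bounded, where $(\xi_t)$ is adapted and $\xi_{t+1}$ has conditional law $P_{z_t}(\xi_t,\cdot)$. Suppose that
$$
\nu_z-P_z\nu_z=H(z,\cdot)-F(z)
$$
has a solution that is bounded and Lipschitz in $z$, uniformly in $\xi$. Put $w_t=\nu_{z_t}(\xi_t)$. Then $\mathbb E_t[G_t+\nu_{z_t}(\xi_{t+1})-w_t]=F(z_t)$, and $\|z_{t+1}-z_t\|=O(\eta_t)$ gives (4). For example, let $P$ be a fixed uniformly ergodic kernel, and let $H$ be uniformly Lipschitz in $z$ with stationary mean $F(z)$. Then $\nu_z=\sum_{k\ge0}(P^kH(z,\cdot)-F(z))$ is such a solution.

## 5 Conclusion and Future Work

Once the lower-level error is measured by distance to the graph, the $O(T^{-a})$ rate follows from the same expansion of a square as for projected stochastic gradient descent. The proof of Theorem 4.5 uses $R$ only through the Lipschitz continuity and strong monotonicity of $g$ and the variational inequality defining $\theta^*$. It therefore also recovers the rate of [2, Theorem 2] for contractive maps.

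We have not treated the variance comparison or the heavy-tailed theorem of [1]. It would be interesting to know whether $V$ also yields short proofs of high-probability bounds such as those in [9].

## References

[1] Z. Li, X. Xuan, D. Carbone. Escaping the variance trap: Jacobian-free dynamics for root-finding bilevel optimization. arXiv:2606.22433, 2026.

[2] S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

[3] T. T. Doan. Nonlinear two-time-scale stochastic approximation: convergence and finite-time performance. *IEEE Trans. Automat. Control* 68, 2023.

[4] M. Hong, H.-T. Wai, Z. Wang, Z. Yang. A two-timescale framework for bilevel optimization: complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.

[5] S. Chandak, S. U. Haque, N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. *IEEE CDC*, 2025.

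[6] D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

[7] H. Shen, T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

[8] Y. Huang, Z. Wu, S. Ma, Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: theories and applications. arXiv:2410.13743, 2024.

[9] R. Singh, V. S. Borkar, E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

[10] D. Sarkar, V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488, 2026.

[11] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

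[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[13] Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*, 2020.

[14] K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25, 1954.

[15] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[16] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

## A Complete Proofs of Theoretical Results

The letters $C$ and $c$ denote positive deterministic constants that may change between occurrences. They never depend on $t$, $T$ or $\beta$. We use $\gamma_t\le C\eta_t$ and $\eta_t^2\le C/n$ without comment.

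### A.1 Proof of Proposition 4.4 (Geometry of the Graph)

**Goal:** Compare $z$ with an arbitrary point of the graph.

*Proof.* Put $X=\|\theta-\theta^*(\beta)\|$ and $Y=\kappa\|\alpha-\beta\|$, so that $Q_\beta=X^2+11Y^2$. Strong convexity and the optimality of $\theta^*(\beta)$ on $\Theta$ give $\langle\theta-\theta^*(\beta),g(\beta,\theta)\rangle\ge\mu X^2$. Since $\|g(\alpha,\theta)-g(\beta,\theta)\|\le\mu Y$,
$$
\langle\theta-\theta^*(\beta),g(\alpha,\theta)\rangle\ge\mu(X^2-XY).\tag{5}
$$
At $\theta=\theta^*(\alpha)$ the left side is nonpositive by optimality, so $X\le Y$ there. Hence $\theta^*$ is $\kappa$-Lipschitz. For general $\theta$ it follows that
$$
V\le Q_\alpha=\|\delta\|^2\le(X+Y)^2\le2Q_\beta ,
$$
and the infimum over $\beta$ gives (1). Finally, (2) follows from (5) and
$$
2(X^2-XY)=2(X+Y)^2-(X^2+11Y^2)+(X-3Y)^2\ge2V-Q_\beta.\qquad\blacksquare
$$

### A.2 Proof of Theorem 4.5 (Convergence under Strong Convexity)

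**Goal:** Show that $u_t=\mathbb EV_t$ and $v_t=\mathbb E\|e_t\|^2$ are $O(n^{-r})$. By (1), this gives (3).

*Proof.* Put $S_t=V_t+\|e_t\|^2$. We have $\|\theta_t-\theta^*(\alpha^*)\|\le\|\delta_t\|+\kappa\|e_t\|$, and $h$ vanishes at $(\alpha^*,\theta^*(\alpha^*))$. So (1) gives
$$
\|h(z_t)\|^2\le CS_t,\qquad \mathbb E_t\|G_t\|^2\le C(1+S_t).\tag{6}
$$
Each $z_t$ is square integrable by Assumption 4.2 and induction, so $u_t$ and $v_t$ are finite. Fix $b,b'$ with $r<b<b'<2\rho c_\gamma$.

**Step 1: Upper-Level Recursion.** By Assumption 4.3, Young's inequality and (1),
$$
-2\langle e_t,h(z_t)\rangle\le-2\rho\|e_t\|^2+2L\|e_t\|\|\delta_t\|\le-\frac{b'}{c_\gamma}\|e_t\|^2+CV_t.\tag{7}
$$
Projection does not increase the distance to $\alpha^*$, so
$$
\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\gamma_t\langle e_t,h(z_t)\rangle+C\gamma_t^2(1+S_t).
$$
Insert (7) and take expectations. For large $t$, the margin $b'-b$ absorbs $C\gamma_t^2v_t$, leaving
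$$
v_{t+1}\le\Big(1-\frac bn\Big)v_t+\frac Cn(u_t+\eta_t).\tag{8}
$$

**Step 2: Lower-Level Recursion.** Fix $\beta\in\mathcal A$. The projections do not increase the distances to $\beta$ and $\theta^*(\beta)$, so
$$
\begin{aligned}
\mathbb E_tV_{t+1}\le\mathbb E_tQ_\beta(z_{t+1})\le{}&Q_\beta(z_t)-2\eta_t\langle\theta_t-\theta^*(\beta),g(z_t)\rangle\\
&-2K\gamma_t\langle\alpha_t-\beta,h(z_t)\rangle+C\eta_t^2(1+S_t).
\end{aligned}\tag{9}
$$
Bound the first inner product by (2), and the second by
$$
-2K\langle\alpha_t-\beta,h(z_t)\rangle\le K\|\alpha_t-\beta\|^2+K\|h(z_t)\|^2\le Q_\beta(z_t)+CS_t.\tag{10}
$$
This yields
$$
\mathbb E_tV_{t+1}\le(1+\mu\eta_t+\gamma_t)\,Q_\beta(z_t)-2\mu\eta_tV_t+\frac CnS_t+C\eta_t^2 .
$$
Almost surely this holds for all $\beta$ in a countable dense subset of $\mathcal A$. Since $Q_\beta$ is continuous in $\beta$, the infimum over that subset turns $Q_\beta(z_t)$ into $V_t$. Taking expectations,
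$$
u_{t+1}\le(1-\mu\eta_t)u_t+\frac Cn(u_t+v_t)+C\eta_t^2.\tag{11}
$$

**Step 3: Joint Induction.** Fix one constant $C$ valid in (8) and (11), and put $\varepsilon=\min\{1,(b-r)/(2C)\}$. Since $n\eta_t\to\infty$, there is $t_1$ such that, for $t\ge t_1$, both recursions hold and
$$
\mu\eta_t\le1,\qquad b\le n,\qquad \frac{2C/\varepsilon+r}{n}\le\frac{\mu\eta_t}2 .
$$
Let $m_t=Bn^{-r}$. Since $r\le a$, we can take $B$ so large that $\max\{1,2C/\mu\}\,\eta_t\le\varepsilon m_t$ for all $t\ge t_1$, and that
$$
u_t\le\varepsilon m_t,\qquad v_t\le m_t\tag{12}
$$
holds at $t=t_1$. If (12) holds at some $t\ge t_1$, then (11) and (8) give
$$
u_{t+1}\le\varepsilon m_t\Big(1-\mu\eta_t+\frac{2C}{\varepsilon n}+\frac{\mu\eta_t}2\Big)\le\varepsilon m_t\Big(1-\frac rn\Big),
$$
$$
v_{t+1}\le m_t\Big(1-\frac bn+\frac{2C\varepsilon}n\Big)\le m_t\Big(1-\frac rn\Big).
$$
As $m_t(1-r/n)\le m_t(1+1/n)^{-r}=m_{t+1}$, the bounds (12) hold for all $t\ge t_1$. $\blacksquare$

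### A.3 Proof of Proposition 4.6 (The Threshold Is Exact)

**Goal:** Make the fluctuations of $\theta_t$ accumulate in $\alpha_t$.

*Proof.* Take $\mathcal A=\Theta=[-1,1]$, $R=\theta^2/2$ and $h=\rho(\alpha-|\theta|)$, so that $\theta^*\equiv0$ and $\alpha^*=0$. Let $z_0=0$, $G_{\alpha,t}=h(z_t)$ and $G_{\theta,t}=\theta_t-\xi_t$, with independent fair signs $\xi_t$. All assumptions hold. Take $t_0$ so large that $\eta_0\le1$ and $\rho\gamma_0\le1/2$. Both updates are then convex combinations, so the projections are inactive:
$$
\theta_{t+1}=(1-\eta_t)\theta_t+\eta_t\xi_t,\qquad
\alpha_{t+1}=(1-\rho\gamma_t)\alpha_t+\rho\gamma_t|\theta_t|.
$$
Put $s_t=\mathbb E\theta_t^2$ and $c_0=\min\{1/2,\eta_0\}$. Then $s_t\ge c_0\eta_t$ for $t\ge1$. Indeed $s_1=\eta_0^2$, and inductively
$$
s_{t+1}=(1-\eta_t)^2s_t+\eta_t^2\ge c_0\eta_t(1-2\eta_t)+\eta_t^2\ge c_0\eta_{t+1}.
$$
Since $\theta_t$ is a linear combination of independent signs, $\mathbb E\theta_t^4\le3s_t^2$. Hölder's inequality then gives $\mathbb E|\theta_t|\ge\sqrt{s_t/3}\ge ct^{-a/2}$.

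Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we have for $1\le t<T$
$$
\prod_{j=t+1}^{T-1}(1-\rho\gamma_j)\ge c\,(t/T)^{\rho c_\gamma}\ge c\,(t/T)^{a/2}.
$$
Unrolling the recursion for $\alpha_t$ now gives
$$
\mathbb E\alpha_T\ge c\sum_{t=1}^{T-1}t^{-1-a/2}(t/T)^{a/2}\ge c\,T^{-a/2}\log T.
$$
The claim follows from $\mathbb E\alpha_T^2\ge(\mathbb E\alpha_T)^2$. $\blacksquare$

### A.4 Proof of Theorem 4.7 (Convergence under the PL Condition)

**Goal:** Find substitutes for (1) and (2), and reuse Section A.2.

*Proof.* We use one published fact [16, Theorem 2 and Appendix A]. Let $f:\mathbb R^p\to\mathbb R$ have a Lipschitz gradient, attain its minimum $f^*$, and satisfy $\|\nabla f\|^2\ge2\mu(f-f^*)$. Then $f-f^*\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min f)^2$.

Together with smoothness, this gives $\frac\mu2\|\delta\|^2\le\Delta(z)\le\frac L2\|\delta\|^2$, and hence $\mu\|\delta\|\le\|g(z)\|$. Taking $\theta=\theta^*(\beta)$, where $g(\beta,\theta)=0$, shows that $\theta^*$ is $\kappa$-Lipschitz with $\kappa=L/\mu$. Now redefine
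$$
K=L^2/\mu,\qquad Q_\beta(z)=\Delta(\beta,\theta)+K\|\alpha-\beta\|^2,\qquad V=\inf_{\beta\in\mathcal A}Q_\beta .
$$
The function $Q_\beta$ is continuous in $\beta$, because $\Delta(\beta,\theta)$ is the line integral of $g(\beta,\cdot)$ from $\theta^*(\beta)$ to $\theta$. With $X,Y$ as in Section A.1, we have $Q_\beta\ge\frac\mu2X^2+\mu Y^2\ge\frac\mu4(X+Y)^2$. So in place of (1),
$$
\tfrac\mu4\|\delta\|^2\le V(z)\le\Delta(z)\le\tfrac L2\|\delta\|^2 .
$$
In place of (2), the inequality $2\langle x,y\rangle\ge\|y\|^2-\|x-y\|^2$ gives
$$
\langle g(\beta,\theta),g(z)\rangle\ge\mu\Delta(z)-\tfrac{L^2}2\|\alpha-\beta\|^2\ge\tfrac\mu2\big(2V(z)-Q_\beta(z)\big).
$$
By $L$-smoothness of $R(\beta,\cdot)$, inequality (9) holds with its first inner-product term replaced by $-\eta_t\langle g(\beta,\theta_t),g(z_t)\rangle$. Section A.2 therefore applies with $\mu/2$ in place of $\mu$, and proves (3).

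If $2\rho c_\gamma>1-a$, choose $r$ with $1-a<r<\min\{a,2\rho c_\gamma\}$. Since $\|g(z_t)\|\le L\|\delta_t\|$, the series $\sum_t\eta_t\mathbb E\|g(z_t)\|^2$ converges by (3). As $\sum_{t=1}^T\eta_t\ge cT^{1-a}$, the second claim follows. $\blacksquare$

### A.5 Proof of Theorem 4.8 (Convergence under Markovian Noise)

**Goal:** Recover (8) and (11) at a point within $O(\eta_t)$ of $z_t$.

*Proof.* Define $\tilde z_t$ by $\tilde\alpha_t=\alpha_t-\gamma_tw_{\alpha,t}$ and $\tilde\theta_t=\theta_t-\eta_tw_{\theta,t}$. Let $(q,\lambda,f)$ stand for either $(\alpha,\gamma,h)$ or $(\theta,\eta,g)$, and let $y$ be a fixed point of the corresponding constraint set. We have
$$
\|q_{t+1}-q_t\|\le\lambda_t\|G_t\|,\qquad 0\le\lambda_t-\lambda_{t+1}\le\lambda_t/n\le C\lambda_t\eta_t .
$$
Since $w_t$ and the constraint sets are bounded,
$$
\begin{aligned}
\mathbb E_t\|\tilde q_{t+1}-y\|^2
&\le\mathbb E_t\|q_{t+1}-y\|^2-2\lambda_t\langle q_t-y,\mathbb E_tw_{q,t+1}\rangle+C\lambda_t\eta_t\\
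&\le\|q_t-y\|^2-2\lambda_t\langle q_t-y,\mathbb E_t[G_{q,t}+w_{q,t+1}]\rangle+C\lambda_t\eta_t\\
&\le\|\tilde q_t-y\|^2-2\lambda_t\langle q_t-y,f(z_t)\rangle+C\lambda_t\eta_t .
\end{aligned}\tag{13}
$$
The second line uses nonexpansiveness of the projection, and the third uses (4).

The functions $Q_\beta$ and $V$ of Section 4.2 are defined on the whole space. Put $\tilde V_t=V(\tilde z_t)$ and $\tilde e_t=\tilde\alpha_t-\alpha^*$. Apply (13) with $y=\alpha^*$ and use (7). Then apply it with $y=\beta$ and $y=\theta^*(\beta)$, and use (2) and (10). The results are
$$
\mathbb E_t\|\tilde e_{t+1}\|^2\le\|\tilde e_t\|^2-\frac bn\|e_t\|^2+\frac Cn(V_t+\eta_t),
$$
$$
\mathbb E_t\tilde V_{t+1}\le Q_\beta(\tilde z_t)+(\mu\eta_t+\gamma_t)Q_\beta(z_t)-2\mu\eta_tV_t+\frac CnS_t+C\eta_t^2 .
$$
By compactness, moving from $z_t$ to $\tilde z_t$ changes $Q_\beta$, $V$ and $\|e\|^2$ by at most $C\eta_t$, uniformly in $\beta$. Making this replacement on the right sides costs $C\eta_t/n$ in the first inequality and $C\eta_t^2$ in the second.

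Taking the infimum over $\beta$ as before gives (8) and (11) for $u_t=\mathbb E\tilde V_t$ and $v_t=\mathbb E\|\tilde e_t\|^2$. Step 3 of Section A.2 bounds both by $O(n^{-r})$. Returning to $z_t$ costs $O(\eta_t)=O(n^{-r})$, and (1) gives (3). $\blacksquare$
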